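# Limits of Mixtures of Dirichlet Processes for Estimating Kullback-Leibler Lack of Fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viele (2007) measures the lack of fit of a family of count distributions by the posterior distribution of the Kullback-Leibler (KL) information from the sampling distribution to the family. His method uses a mixture of Dirichlet Processes, but his theory covers a single one, and he left the extension open. We find limits to this extension under lower bounds on the hyperpriors that the usual choices satisfy. For the discrete Weibull family it is false. There are distributions with all moments finite, arbitrarily close to the family, at which every process in the mixture is consistent while the KL information under the mixture diverges to infinity. For the Poisson family, assuming $\mathbb E(X\ln X)^2<\infty$ and positive asymptotic variance, credible limits have correct asymptotic coverage if and only if the expected sum of the distinct observed values is $o(\sqrt n)$. A third moment suffices and no lower moment does. For probabilities decaying like $x^{-a}$ with $2<a\le4$, we find the exact asymptotic bias.

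**Keywords:** Goodness of Fit, Mixture of Dirichlet Processes, Inconsistency, Bernstein-von Mises Theorem

## 1 Introduction

A model for counts is rarely exact, so it is natural to ask how far from the truth it is. Let $D_\Theta$ be a family of distributions on the nonnegative integers and define

$$\kappa(P)=\inf_\theta KL(P,D_\theta).$$

Given a sample from $P_0$, Viele (2007) estimates $\kappa_0=\kappa(P_0)$ by the posterior distribution of $\kappa(P)$. The prior on $P$ is a Dirichlet Process with center $D_\theta$ and confidence parameter $\gamma$, and both $\theta$ and $\gamma$ receive hyperpriors. His Theorem 3.2 gives consistency of $KL(P,D)$ for a single Dirichlet Process under five summability conditions. His discussion singles out the extension to mixtures as the main missing result, and suggests deriving it from convergence of the posterior of $(\theta,\gamma)$ to a nondegenerate limit.

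Our goal is to show how far the theory can be extended. The obstacle is that the hyperparameters can escape to the boundary of the parameter space, because they are fitted mainly to the list of *distinct* observed values. The posterior then places a little mass far in the tail. Total variation ignores this mass, but KL information does not. Under the hyperprior conditions (2) and (7) below, we obtain three results.

1. Consistency does not extend to mixtures in general. For the discrete Weibull family, $\kappa(P)$ can diverge at a $P_0$ which satisfies Viele's conditions for every process in the mixture (Theorem 3.1).

2. For the Poisson family, and in particular for the exact prior in Viele's examples, we give a necessary and sufficient condition for valid credible limits. It applies whenever $\mathbb E(X\ln X)^2<\infty$ and the asymptotic variance is positive (Theorem 4.1). The condition is not needed if either hyperparameter is fixed (Proposition 4.2).

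3. For the same priors and $P_0(\{x\})\sim\tau x^{-a}$ with $2<a\le4$, the posterior is shifted by an explicit multiple of $n^{2/a-1}$. For $a<4$ the coverage of equal tailed intervals tends to zero (Theorem 4.3).

Mixtures of Dirichlet Processes are due to Antoniak (1974), who showed that with nonatomic centers only the distinct values inform $\theta$. Freedman and Diaconis (1983) constructed mixtures on the integers that are inconsistent for $P$ itself. Linero (2026) shows that common hyperpriors on $\gamma$ have that effect for continuous data. In all of our examples $P$ is estimated consistently in total variation. On the positive side, posterior normality is known for linear functionals under a single Dirichlet Process (see Ray and van der Vaart 2021), and for entropy under priors on simplices of growing dimension (Boucheron and Gassiat 2009).

The closest work to Section 4 is Franssen and van der Vaart (2022). They found that Pitman-Yor posteriors for discrete data carry a bias governed by the distinct values. It is negligible for the mean when $a>4$, and they compute a shifted normal coverage in a boundary example. Their bias vanishes for the Dirichlet Process, and they note that with a fixed center a data dependent $\gamma=o(\sqrt n)$ changes nothing. We show that learning the center and the confidence parameter together creates a bias for the Dirichlet Process itself.

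Section 2 gives the setting and the bound on which the proofs rest. Sections 3 and 4 treat the Weibull and Poisson families, and Section 5 is a discussion. The longer proofs are in the Appendix.

## 2 Method

### 2.1 Prior and Posterior

Write $p_x=P_0(\{x\})$ and $d_\theta(x)=D_\theta(\{x\})>0$. The prior is

$$\theta\sim F\ \text{ and }\ \gamma\sim G\ \text{ independently},\qquad P\mid\theta,\gamma\sim \mathrm{Dir}(\gamma D_\theta). \tag{1}$$

Unless $\gamma$ is stated to be fixed, we assume that for some $C$

$$G([t,t+1])\ge e^{-Ct}\quad\text{for all }t\ge1. \tag{2}$$

Every Gamma distribution satisfies (2). So does Viele's half-normal prior on $1/\gamma$, under which $\gamma$ has density proportional to $\gamma^{-2}e^{-8/\gamma^2}$.

Let $X_1,\dots,X_n$ be independent draws from $P_0$, with empirical distribution $\hat P$. Given the data and $(\theta,\gamma)$, the posterior is $\mathrm{Dir}(\gamma D_\theta+n\hat P)$. It has the standard representation

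$$P=(1-W)B+WP^*, \tag{3}$$

where $W\sim \mathrm{Beta}(\gamma,n)$, $P^*\sim\mathrm{Dir}(\gamma D_\theta)$ and $B$ are conditionally independent. Here $B=\sum e_i\delta_{X_i}/\sum e_i$ is the Bayesian bootstrap, with independent standard exponential weights $e_i$.

From now on $(\theta,\gamma,P)$ denotes a posterior draw. Limits of random quantities are in probability under the joint law $\Pr$ of the data and this draw, and "whp" means with probability tending to one. Thus $\kappa(P)\to\kappa_0$ expresses posterior consistency. We write $Qf=\int f\,dQ$ and $\|Q-Q'\|=\sup_E|Q(E)-Q'(E)|$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

### 2.2 The Posterior of the Hyperparameters

Let $A$ be the set of distinct observed values, $K=|A|$ and $N=n-K$. If $x\in A$ occurs $n_x$ times, set $R(\{x\})=(n_x-1)/N$, so that $R$ is the empirical distribution of the repeated observations. Let

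$$F_n(d\theta)\propto\prod_{x\in A}d_\theta(x)\,F(d\theta)$$

be the posterior of $\theta$ based on the distinct values alone. Since $D_\theta$ is atomic, this is not the actual posterior. To compare the two, define

$$M=\frac{\gamma D_\theta+NR}{\gamma+N},\qquad J=\gamma KL(D_\theta,M)+N\,KL(R,M).$$

**Lemma 2.1** *Let $n\ge3$ and $N\ge1$. The posterior of $(\theta,\gamma)$ has a density $\varphi_n$ with respect to $F_n\times G$, and for every $g\in[1,n]$,*

$$\varphi_n(\theta,\gamma)\le\Big(\frac{\min(\gamma,n)}{g}\Big)^{K-1}\exp\{g\ln(n/g)+C(g+\ln n)-J\},$$

*where $C$ depends only on $G$.*

**Proof:** Put $u(z,l)=\sum_{j=1}^l\ln(1+z/j)$. By the Pólya urn formula, $\varphi_n$ is proportional to

$$V=\gamma^{K-1}\exp\Big\{\sum_{x\in A}u(\gamma d_\theta(x),n_x-1)-u(\gamma,n-1)\Big\}. \tag{4}$$

Let
$$U(z,l)=\int_0^l\ln(1+z/t)\,dt=z\ln(1+l/z)+l\ln(1+z/l),$$
with $U(z,0)=0$. For $l\ge1$,

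$$0\le U(z,l)-u(z,l)\le\sum_{j=1}^l\int_{j-1}^j\ln(j/t)\,dt\le1+\tfrac12\ln l.$$

The sum $u(\gamma,n-1)$ consists of $u(\gamma,N)$ and $K-1$ further terms, for each of which $\gamma/(1+\gamma/j)\le\min(\gamma,n)$. Substitution also gives

$$U(\gamma,N)-\sum_{x\in A}U(\gamma d_\theta(x),n_x-1)=J.$$

Hence $V\le e\sqrt n\,\min(\gamma,n)^{K-1}e^{-J}$.

For $\gamma\in[g,g+1]$ and every $\theta$ we have $V\ge g^{K-1}e^{-U(g+1,n)}$, and
$$U(g+1,n)\le(g+1)\{1+\ln(2n/g)\}\le g\ln(n/g)+\ln n+4g.$$
With (2), this bounds the normalizing constant from below and completes the proof. ∎

We use two lower bounds on $J$. Pinsker's inequality gives

$$J\ge\frac{2\gamma N}{\gamma+N}\|D_\theta-R\|^2\ge\min(\gamma,N)\|D_\theta-R\|^2. \tag{5}$$

Grouping the sample space into a set $E$ and its complement gives

$$KL(Q,Q')\ge Q(E)\ln\frac1{Q'(E)}-\ln2,\quad\text{and so}\quad J\ge\gamma\Big\{D_\theta(E)\ln\frac1{\gamma/N+R(E)}-\ln2\Big\}. \tag{6}$$

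## 3 Inconsistency for the Discrete Weibull Family

The discrete Weibull family (Nakagawa and Osaki 1975) is defined by

$$D_\theta([x,\infty))=\exp(-\lambda x^\beta),\qquad x=0,1,\dots,\qquad\theta=(\lambda,\beta)\in(0,\infty)^2.$$

We assume that

$$F([1,2]\times[t,2t])\ge e^{-C/t}\quad\text{for all sufficiently small }t. \tag{7}$$

This holds for independent Gamma, inverse Gamma or lognormal priors on $\lambda$ and $\beta$.

Let $Z$ have probabilities $\zeta_j\propto j^{-\sqrt{\ln\ln j}}$ for $j\ge3$. Let $P_1$ be the equal mixture of the laws of $Z$ and $Z^2$. For any $\theta^*$ and $\epsilon\in(0,1)$, set

$$P_0=(1-\epsilon)D_{\theta^*}+\epsilon P_1.$$

**Theorem 3.1** *For this family and this $P_0$, the following hold.*

*(a) All moments of $P_0$ are finite, and $\kappa_0\le\epsilon\,KL(P_1,D_{\theta^*})<\infty$. The conditions of Viele's Theorem 3.2 hold for every center $Q$ and every reference distribution $D$ in the family.*

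*(b) Under the prior $\mathrm{Dir}(\gamma D_\theta)$, with any fixed $\theta$ and $\gamma>0$, we have $\kappa(P)\to\kappa_0$.*

*(c) Under any mixture (1) satisfying (2) and (7), we have $\|P-P_0\|\to0$ but $\kappa(P)\to\infty$.*

**Proof:** See Appendix.

The true lack of fit can therefore be as small as we please, while the posterior probability of $\kappa\le t$ tends to zero for every $t$. Since $KL(P,D)\ge\kappa(P)$, consistency also fails for each fixed $D$ in the family.

The idea is that the distinct values occupy two widely separated scales, one from $Z$ and one from $Z^2$. A Weibull distribution covers both only if $\beta$ is small, and it then reaches far beyond the largest observation.

## 4 Credible Limits for the Poisson Family

### 4.1 Theoretical Results

In this section $D_\theta$ is Poisson with mean $\theta$, and both $F$ and $G$ satisfy (2). This includes the prior in Viele's examples, where $F$ is exponential with mean 5. Assume $P_0$ has mean $\theta_0\in(0,\infty)$, and define

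$$\hat\kappa=\kappa(\hat P),\qquad\ell(x)=\ln\frac{p_x}{d_{\theta_0}(x)},\qquad\sigma^2=\mathrm{Var}_{P_0}\,\ell(X),\qquad s_n=\sum_x x\min(1,np_x).$$

The variance $\sigma^2$ vanishes only if $P_0$ is $D_{\theta_0}$ conditioned on some set. The sum of the distinct values, $S=\sum_{x\in A}x$, satisfies $(1-e^{-1})s_n\le\mathbb ES\le s_n$. Let $q_\alpha$ be the posterior $\alpha$-quantile of $\kappa(P)$, and let $z_\alpha=\Phi^{-1}(\alpha)$ be the standard normal quantile.

**Theorem 4.1** *Suppose $\mathbb E(X\ln X)^2<\infty$ and $\sigma>0$. Then $\sqrt n(\hat\kappa-\kappa_0)$ converges in law to $N(0,\sigma^2)$, and the following are equivalent.*

*(a) $s_n=o(\sqrt n)$.*

*(b) The posterior law of $\sqrt n(\kappa(P)-\hat\kappa)$ converges weakly to $N(0,\sigma^2)$ in probability.*

*(c) $\Pr(q_\alpha\le\kappa_0)\to1-\alpha$ for some, or equivalently all, $\alpha\in(0,1)$.*

*If $s_n/\sqrt n\to\infty$, then $\Pr(q_\alpha\le\kappa_0)\to0$ for every $\alpha\in(0,1)$.*

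**Proposition 4.2** *Let $P_0$ be as in Theorem 4.1. If $F$, or $G$, or both are replaced by a point mass, then (b) and (c) hold with no condition on $s_n$.*

**Proofs:** See Appendix.

A finite third moment implies (a). Indeed, for $t\ge1$,
$$s_n\le t^2+nt^{-2}\,\mathbb E[X^3;X>t],$$
and we may take $t=\eta n^{1/4}$ with $\eta$ arbitrarily small. The case $a=4$ below shows that finiteness of all moments of order less than three is not enough.

### 4.2 Example: Power Law Tails

**Theorem 4.3** *Suppose $p_x\sim\tau x^{-a}$ with $\tau>0$ and $2<a\le4$, and let*

$$b=\frac{\tau^{2/a}\,\Gamma(1-2/a)}{2(a-1)}.$$

*(a) The hyperparameters diverge, with*

$$\frac{\theta}{(\tau n)^{1/a}}\to\frac{\Gamma(1-2/a)}{2\Gamma(1-1/a)},\qquad\frac{\gamma\ln n}{(\tau n)^{1/a}}\to\frac{a\,\Gamma(1-1/a)}{a-1}.$$

*(b) If $a<4$, then*

$$n^{1-2/a}(\kappa(P)-\kappa_0)\to b,\qquad\text{whereas}\qquad n^{1-2/a}(\hat\kappa-\kappa_0)\to0.$$

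*The coverage of $[q_{\alpha/2},q_{1-\alpha/2}]$ tends to zero for every $\alpha\in(0,1)$.*

*(c) If $a=4$, then $b=\sqrt{\pi\tau}/6$ and the posterior law of $\sqrt n(\kappa(P)-\hat\kappa)$ converges weakly to $N(b,\sigma^2)$ in probability. The coverage of the same interval tends to*

$$\Phi(z_{1-\alpha/2}-b/\sigma)-\Phi(-z_{1-\alpha/2}-b/\sigma)<1-\alpha.$$

**Proof:** See Appendix.

For example, when $a=7/2$ each single Dirichlet Process in the mixture estimates $\kappa_0$ at rate $n^{-1/2}$ with correct asymptotic coverage. The mixture has exact rate $n^{-3/7}$ and limiting coverage zero.

## 5 Discussion

Theorem 3.1 shows that an extension of Viele's theorem to mixtures needs assumptions beyond its validity for each component. Theorem 4.3(a) shows that the suggested convergence of $(\theta,\gamma)$ can fail even for the Poisson family. For that family, and under the assumptions of Theorem 4.1, fixing either hyperparameter restores the coverage.

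All our results are asymptotic. The Weibull divergence involves iterated logarithms and mass far beyond the data, so a truncated implementation need not display it. The Poisson bias comes from mass near $S/K$, which lies inside the range of the data. We have not treated the case $\sigma=0$, which includes an exact Poisson fit.

## Appendix - Proofs of Theoretical Results

### A.1 General Bounds

If $P_0$ has a finite $r$th moment, then $\mathbb EK\le t+1+n\Pr(X>t)$ gives $K=O_P(n^{1/(r+1)})$. The events $\{x\in A\}$ are pairwise negatively correlated, because $1-p_x-p_y\le(1-p_x)(1-p_y)$. Hence for $v_x\ge0$,

$$\mathrm{Var}\sum_{x\in A}v_x\le\sum_xv_x^2\Pr(x\in A). \tag{8}$$

Put $k=K+\ln n$ and $y=\min(\gamma,n)(\ln n)/k$. The lemmas below remain valid along subsequences.

**Lemma A.1** *Suppose $P_0$ has a finite mean and $\inf_\theta\|D_\theta-P_0\|>0$. For any $F$, we have $\|P-P_0\|\to0$, and the following hold whp.*

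*(a) $\sup\varphi_n\le(C\ln n)^k$ and $\gamma\le k\ln n$.*

*(b) For fixed $c_1>0$, we have $\varphi_n\le(Ce^{-cy})^k$ wherever $J\ge c_1\gamma\ln n$.*

*(c) If $K/\ln n\to\infty$, then $\gamma\ge cK/\ln n$.*

**Proof:** Since $K=O_P(\sqrt n)$, whp $N\ge n/2$, $R\le2\hat P$ and $k\ln n\le n^{2/3}$. Also $\|R-\hat P\|\le K/n$, so $\|R-P_0\|\to0$. Lemma 2.1 with $g=k/\ln n$ gives

$$\varphi_n\le C^ky^{K-1}e^{-J}\le\{C\max(1,y)\}^ke^{-J}. \tag{9}$$

By (5), whp $J\ge c\min(\gamma,n)=cky/\ln n$ for all $(\theta,\gamma)$. Using half of this to absorb $\max(1,y)^k$, we get
$$\varphi_n\le(C\ln n)^ke^{-c\min(\gamma,n)/2}.$$
The right side tends to zero uniformly on $\gamma>k\ln n$, which proves (a). It follows that $W\to0$, and (3) gives $\|P-P_0\|\to0$.

In (b) we have $J\ge c_1ky$, and (9) gives the claim. In (c), $(K-1)/k\to1$, so the first bound in (9) tends to zero uniformly on $y\le c$ when $c$ is small. ∎

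### A.2 Proof of Theorem 3.1

Write $\Lambda(v)=\lambda v^\beta$ and $\psi(t)=te^{-t}$, so that $\psi(t)\le\min(1,t,e^{-t/2})$. For $x\ge1$,

$$d_\theta(x)=\int_x^{x+1}\frac\beta v\,\psi(\Lambda(v))\,dv. \tag{10}$$

In particular,

$$d_\theta(0)\le\lambda,\qquad d_\theta(1)\le\beta,\qquad d_\theta(2)\le e^{-\lambda2^\beta}. \tag{11}$$

A positive lower bound on these three probabilities therefore confines $\theta$ to a compact subset of $(0,\infty)^2$. Now $P_0$ has full support, and it is not in the family because its tail is too heavy. Hence $\inf_\theta\|D_\theta-P_0\|>0$, and Lemma A.1 applies.

**Part (a).** Both $p_x$ and $d_\theta(x)$ decay faster than every power of $x$. Both $\ln(1/p_x)$ and $\ln(1/d_\theta(x))$ are polynomially bounded, by (10) and $p_x\ge(1-\epsilon)d_{\theta^*}(x)$. Let $Q$ and $D$ have probabilities $Q_x$ and $D_x$, and put $v_x=\max(p_x,Q_x)^\eta$. Viele's conditions ask that, for some $\eta$, the sequences
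$$p_x^{1-2\eta},\quad Q_x^{1-2\eta},\quad v_x,\quad v_x\ln(p_x/D_x),\quad v_x\ln(1+v_x/p_x)$$
be summable. They hold with $\eta=1/4$. The bound on $\kappa_0$ follows from convexity of KL information.

**Part (b).** By (3), $\|P-P_0\|\to0$. Fix $\theta'$ and let $f=-\ln d_{\theta'}$. This function is integrable under $P_0$ and $D_\theta$, so (3) gives $Pf\to P_0f$. The entropy $H$ is lower semicontinuous by Fatou's lemma. Therefore
$$\kappa(P)\le Pf-H(P)\le KL(P_0,D_{\theta'})+o_P(1).$$
Since $\theta'$ is arbitrary, this is the upper bound.

For the lower bound, suppose $Q_j\to P_0$ in total variation and $KL(Q_j,D_{\theta_j})$ is bounded. By (6) and (11), the $\theta_j$ stay in a compact set. Joint lower semicontinuity of KL information gives $\liminf KL(Q_j,D_{\theta_j})\ge\kappa_0$. Thus $\kappa$ is lower semicontinuous at $P_0$, as required.

**Part (c).** *Step 1: the data.* Let $\nu=\max\{j:n\zeta_j\ge1\}$, so that $\ln\nu\sim\ln n/\sqrt{\ln\ln n}$. Since the exponent $\sqrt{\ln\ln j}$ increases to infinity, for large $n$ we have

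$$n\zeta_j\le\{(\nu+1)/j\}^4\ \text{ for }j>\nu,\qquad\Pr(Z>\sqrt\nu)\le n^{-1/2+o(1)}.$$

Also $nD_{\theta^*}([\nu,\infty))\to0$. Put $x_1=\nu+1$, $x_2=x_1^{3/2}$ and $L=\ln(x_2/x_1)$. These bounds, Markov's inequality and (8) show that whp

$$K\le C\nu,\qquad\max A\le\nu^4,\qquad R([x_1,\infty))\le n^{-1/3}. \tag{12}$$

For $3\le j\le\nu$, each of $j$ and $j^2$ belongs to $A$ with probability at least $1-e^{-\epsilon/2}$. By (8), whp $A$ has at least $c\nu$ elements in $[1,\nu]$ and at least $c\nu$ in $[x_2,\infty)$. Also $0\in A$ and $k\le2K$ whp. We work on these events.

*Step 2: the fit to the distinct values.* The density $dF_n/dF$ is proportional to

$$\rho(\theta)=d_\theta(0)\prod_{x\in A,\,x\ge1}xL\,d_\theta(x).$$

On $[1,2]\times[1/L,2/L]$ we have $1\le\Lambda(v)\le2e^{16}$ for $1\le v\le\nu^4+1$. By (10), every factor of $\rho$ is then at least a positive constant. Condition (7) gives $\int\rho\,dF\ge c^Ke^{-CL}\ge e^{-CK}$.

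For general $\theta$, put $\Lambda_i=\Lambda(x_i)$ and $\xi=\ln^+(1/\Lambda_1)+\Lambda_2$. Then $\beta L=\ln(\Lambda_2/\Lambda_1)\le\xi$. By (10), the factor $xLd_\theta(x)$ is always at most $\xi$. It is at most $\xi\min(1,\Lambda_1)$ for $x\le\nu$, and at most $\xi e^{-\Lambda_2/2}$ for $x\ge x_2$. Each of these two ranges contains at least $cK$ points of $A$. Hence $\rho\le(1+\xi)^Ke^{-cK\xi}$, and

$$F_n(\xi>t)\le e^{K(C-ct)}\quad\text{for all }t>0. \tag{13}$$

*Step 3: the actual posterior.* Lemma A.1(a) and (13) give $\Lambda_2\le\xi\le C\ln\ln n$ whp.

A sharper comparison is needed for $\Lambda_1$. On the set $\{\Lambda_1\le1,\ \gamma\le k\ln n\}$ we have $D_\theta([x_1,\infty))\ge e^{-1}$. There (6) and (12) give $J\ge c\gamma\ln n$, and Lemma A.1(b) gives $\varphi_n\le C^K$. Applying (13) with a large constant $t$ shows that $\Lambda_1\ge c$ whp. Consequently
$$\beta L\le\ln\ln\ln n+C\quad\text{whp}.$$

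*Step 4: mass beyond every power of $n$.* Fix $r>0$ and let $x_3=\lceil n^r\rceil$. Since $(\ln x_3)/L=O(\sqrt{\ln\ln n})$, whp

$$\Lambda(x_3)\le\Lambda_2x_3^\beta\le\exp\{C\sqrt{\ln\ln n}\,\ln\ln\ln n\}\le\sqrt{\ln n}.$$

By Lemma A.1(c), whp
$$\gamma D_\theta([x_3,\infty))\ge c\nu e^{-\sqrt{\ln n}}/\ln n,$$
and the right side tends to infinity. Conditionally, $P([x_3,\infty))$ is a Beta variable whose first parameter $t$ is at least this large. Its mean is $t/(n+\gamma)$ and its squared coefficient of variation is at most $1/t$. Since $\gamma\le n$ whp, Chebyshev's inequality gives

$$P([x_3,\infty))\ge1/n\quad\text{whp}. \tag{14}$$

*Step 5: no member of the family fits $P$.* Fix $T<\infty$. Since $\|P-P_0\|\to0$, (6) and (11) provide a constant $\delta>0$ with the following property: whp, every $\theta'=(\lambda',\beta')$ with $KL(P,D_{\theta'})\le T$ has $\lambda',\beta'\ge\delta$. Take $r=2/\delta$. By (6) and (14), every such $\theta'$ also satisfies

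$$KL(P,D_{\theta'})\ge n^{-1}\lambda'x_3^{\beta'}-\ln2\ge\delta n-\ln2.$$

This is impossible for large $n$. Hence $\kappa(P)\ge T$ whp. ∎

### A.3 Three Lemmas for the Poisson Family

In this subsection $P_0$ is not Poisson, $\theta_0>0$ and $\mathbb EX\ln X<\infty$. The total variation closure of the Poisson family adds only $\delta_0$, so Lemma A.1 applies. Let

$$m=\max(1,S/K),\qquad X_{\max}=\max A,\qquad w=\frac\gamma{n+\gamma},\qquad\Delta=\kappa(P)-\kappa(B).$$

Note that $m\le1+X_{\max}=o_P(n)$ and $S=O_P(n)$. We will refer to the condition

$$K/\ln n\to\infty\quad\text{and}\quad m\ge n^{1/5}\text{ whp}. \tag{15}$$

**Lemma A.2** *Whp, either $\theta\le n^{1/10}$, or both $\theta\le Cm$ and $\gamma\le Ck/\ln n$. Under (15), $\theta/m\to1$ and $c\le\gamma(\ln n)/K\le C$ whp.*

**Proof:** The density $dF_n/dF$ is proportional to $\theta^Se^{-K\theta}$. On $[m,m+1]$ this function is at least $e^{-K}$ times its value at $m$. Let $I(v)=v-1-\ln v$. Since $F$ satisfies (2),

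$$\frac{dF_n}{dF}(\theta)\le\exp\{K+Cm-KmI(\theta/m)\}\quad\text{if }\theta\ge m\text{ or }m>1. \tag{16}$$

For a large constant $C_1$, the exponent is at most $-K\theta/4$ when $\theta\ge C_1m$. Thus

$$F_n\big(\theta>\max(C_1m,n^{1/10})\big)\le\exp(-Kn^{1/10}/4). \tag{17}$$

Under (15), the bound (16) also gives $F_n(|\theta/m-1|>\eta)\le e^{-c_\eta Km}$ whp, for each $\eta>0$. Lemma A.1(a) gives $\varphi_n\le\exp(K\ln^2n)$ whp, so both sets have vanishing posterior probability.

Now consider $\theta>n^{1/10}$ and $\gamma\le k\ln n$, and let $E=[\theta/2,\infty)$. Then $D_\theta(E)\ge1/2$ for large $n$. Markov's inequality for $\hat P$ gives $R(E)\le Cn^{-1/10}$ whp, simultaneously for these $\theta$. By (6), $J\ge c\gamma\ln n$. Lemma A.1(b) shows that the part of this set where $y$ exceeds a large constant has vanishing posterior probability. This is the upper bound on $\gamma$. The lower bound is Lemma A.1(c). ∎

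**Lemma A.3** *We have*

$$n\Delta=O_P\big(S+X_{\max}\ln n+kn^{1/10}\ln^2n\big).$$

*Under (15), $n\Delta=(1+o_P(1))\,\gamma m\ln m$, and $cS\le n\Delta\le CS$ whp.*

**Proof:** Let $f(x)=\ln x!$ and let $\mu(Q)$ be the mean of $Q$. The closest Poisson distribution to $Q$ has mean $\mu(Q)$, so

$$\kappa(Q)=Qf-H(Q)+\mu(Q)-\mu(Q)\ln\mu(Q).$$

By Lemmas A.1(a) and A.2, whp

$$nw\theta\le kn^{1/10}\ln n+\frac{Ckm}{\ln n},\qquad\text{where}\quad km\le S+K+(1+X_{\max})\ln n. \tag{18}$$

In particular $w\theta\to0$. We compare the terms of $\kappa(P)$ and $\kappa(B)$ using (3) and the conditional Markov inequality.

First, $Pf-Bf=WP^*f+O_P(w)$, because $Bf=O_P(1)$.

Second, $\mu(B)\to\theta_0$ and $\mu(P)-\mu(B)=O_P(w+w\theta)$. So $\mu-\mu\ln\mu$ changes by $O_P(w+w\theta)$.

Third, writing $h$ for binary entropy,
$$0\le H(P)-(1-W)H(B)-WH(P^*)\le h(W).$$
Comparison with the probabilities $2^{-x-1}$ gives $H(Q)\le1+\mu(Q)$. By concavity, $h(W)$ has conditional mean at most $h(w)$, which is at most $Ck(\ln^2n)/n$ whp.

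Together these give

$$\Delta=WP^*f+O_P\big(w\theta+k(\ln^2n)/n\big). \tag{19}$$

The only properties of the hyperparameters used to derive (19) are $\gamma\le k\ln n$ whp and $w\theta\to0$.

If $Y\sim D_\theta$, then $D_\theta f\le\mathbb EY\ln Y=\theta\,\mathbb E\ln(1+Y)\le\theta\ln(1+\theta)$. Hence

$$WP^*f=O_P\big(w\theta\ln(1+\theta)\big). \tag{20}$$

Since $\theta\le n$ whp, (18)–(20) prove the first assertion.

Under (15), both $\gamma$ and $\theta$ tend to infinity. The conditional variance of $W/w$ is at most $1/\gamma$, so $W/w\to1$. Stirling's formula shows that $f(Y)/(\theta\ln\theta)\to1$ in $L^2$ as $\theta\to\infty$. Jensen's inequality transfers this convergence to $P^*f/(\theta\ln\theta)$. Thus $nWP^*f=(1+o_P(1))\gamma m\ln m$. By Lemma A.2 this lies between constant multiples of $Km=S$ whp, and the remainder in (19) is of smaller order. ∎

**Lemma A.4** *(a) If $\mathbb E(X\ln X)^2<\infty$, then $\sqrt n(\hat\kappa-\kappa_0)$ converges in law to $N(0,\sigma^2)$. The conditional law of $\sqrt n(\kappa(B)-\hat\kappa)$ has the same weak limit in probability.*

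*(b) If $p_x\sim\tau x^{-a}$ with $2<a<4$, then $\hat\kappa-\kappa_0$ and $\kappa(B)-\kappa_0$ are $o_P(n^{2/a-1})$.*

**Proof:** Let $Q$ be $\hat P$ or $B$, with probabilities $Q_x$. We have $\kappa_0=P_0\ell$ and

$$\kappa(Q)=Q\ell+KL(Q,P_0)-KL(D_{\mu(Q)},D_{\theta_0}). \tag{21}$$

The last term is $O_P((\mu(Q)-\theta_0)^2)$. Unconditionally, $\mathbb EQ_x=p_x$ and $\mathbb EQ_x^2\le p_x^2+2p_x/n$. Jensen's inequality gives $\mathbb EY\ln Y\le\ln\mathbb EY^2$ for $Y\ge0$ with mean one. Taking $Y=Q_x/p_x$, we get for $0<s<1$

$$\mathbb E\,KL(Q,P_0)\le\sum_xp_x\ln\Big(1+\frac2{np_x}\Big)\le C_sn^{-s}\sum_xp_x^{1-s}. \tag{22}$$

For (a), take $s=3/5$. The last sum is finite by Hölder's inequality and $\mathbb EX^2<\infty$. Hence $\kappa(Q)=Q\ell+o_P(n^{-1/2})$. Splitting according to whether $p_x\ge e^{-x}$ shows that $\sum p_x\ln^2p_x<\infty$, and therefore $P_0\ell^2<\infty$. The first claim follows from the central limit theorem. The second follows from its Bayesian bootstrap version: if $P_0\ell^2<\infty$, the conditional law of $\sqrt n(B\ell-\hat P\ell)$ converges almost surely to $N(0,\sigma^2)$ (Lo 1987; Ray and van der Vaart 2021, equation (2.4)).

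For (b), take $s=1-3/(2a)$, which makes (22) $o(n^{2/a-1})$. Choose $r$ with $a/2<r<\min(2,a-1)$. Both $X$ and $\ell(X)$ have finite $r$th moments. The Marcinkiewicz-Zygmund law, applied to the centered variables with or without the weights $e_i$, shows that $Q\ell-\kappa_0$ and $\mu(Q)-\theta_0$ are $o_P(n^{1/r-1})$. Since $1/r<2/a$, the claim follows from (21). ∎

### A.4 Proofs of Theorem 4.1 and Proposition 4.2

Since $\sigma>0$, the distribution $P_0$ is not Poisson. The moment assumption gives $K=O_P(n^{1/3})$ and $X_{\max}\ln n=o_P(\sqrt n)$. Lemma A.4(a) gives the limit for $\hat\kappa$. It also shows that the posterior $\alpha$-quantile of $\kappa(B)$ is $\hat\kappa+(\sigma z_\alpha+o_P(1))/\sqrt n$.

If (a) holds, then $S=o_P(\sqrt n)$, and Lemma A.3 gives $\sqrt n\Delta\to0$. This proves (b), which implies (c) for all $\alpha$.

If (a) fails, pass to a subsequence on which $s_n/\sqrt n$ is bounded away from zero. By (8) and dominated convergence,
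$$\mathrm{Var}\,S\le\sum_xx^2\min(1,np_x)=o(n),$$
so $S\ge s_n/2$ whp. The inequality $K\ge S/X_{\max}$ gives $K/\ln n\to\infty$. The inequality $K(K-1)/2\le S$ gives $m\ge c\sqrt S\ge cn^{1/4}$ whp. Thus (15) holds, and Lemma A.3 gives $\Delta\ge cs_n/n$ whp. It follows that

$$\sqrt n(q_\alpha-\hat\kappa)\ge\sigma z_\alpha+\frac{cs_n}{\sqrt n}-o_P(1),$$

and therefore

$$\Pr(q_\alpha\le\kappa_0)\le\Phi\Big(-z_\alpha-\frac{cs_n}{\sigma\sqrt n}\Big)+o(1).$$

So (c) fails for every $\alpha$. The same bound proves the final assertion of the theorem.

For the proposition it suffices to show $\sqrt n\Delta\to0$. If $\theta$ is fixed, then $\gamma\le k\ln n$ whp, either by Lemma A.1(a) or because $\gamma$ is fixed too. Equations (19) and (20) give $n\Delta=O_P(k\ln^2n)=o_P(\sqrt n)$.

If only $\gamma$ is fixed, the sum over $A$ in (4) lies between $0$ and $\gamma(1+\ln n)$. The posterior of $\theta$ is then at most $(en)^\gamma F_n$, and (17) gives $\theta\le\max(C_1m,n^{1/10})$ whp. Now (19) and (20) give
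$$n\Delta=O_P\big((X_{\max}+n^{1/10})\ln n+k\ln^2n\big)=o_P(\sqrt n).\qquad∎$$

### A.5 Proof of Theorem 4.3

For $j=0,1$, a Riemann sum gives

$$(\tau n)^{-(j+1)/a}\,\mathbb E\sum_{x\in A}x^j\to\int_0^\infty v^j(1-e^{-v^{-a}})\,dv=\frac{\Gamma(1-(j+1)/a)}{j+1}.$$

The terms with $x>tn^{1/a}$ have expectation $O(t^{j+1-a}n^{(j+1)/a})$. For fixed $t$, the other terms have variance $O(n^{(2j+1)/a})$ by (8). Letting $n$ and then $t$ increase, we obtain

$$\frac K{(\tau n)^{1/a}}\to\Gamma(1-1/a),\qquad\frac S{(\tau n)^{2/a}}\to\frac{\Gamma(1-2/a)}2. \tag{23}$$

The first limit is classical (Karlin 1967). Condition (15) holds, so Lemma A.2 gives the limit for $\theta$.

Next take $g=K/\ln(n/K)$ in Lemma 2.1 and put $v=\gamma/g$. Then $g\ln(n/g)+C(g+\ln n)=K(1+o_P(1))$. By Lemma A.2 we may restrict attention to $\theta\ge3m/4$ and $c\le v\le C$.

Let $E=[m/2,\infty)$. Then $D_\theta(E)\to1$ uniformly on the restricted set. Since $m\ge cn^{1/a}$ whp, we have $R(E)=O_P(n^{1/a-1})$, and so $\gamma/N+R(E)\le(K/n)\ln n$ whp. By (6), $J\ge Kv(1-o_P(1))$. Therefore, uniformly on the restricted set,

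$$\ln\varphi_n\le K\{1+\ln v-v+o_P(1)\}.$$

The function $1+\ln v-v$ is negative except at $v=1$. Hence $\gamma/g\to1$, which with (23) completes (a).

Lemma A.3 now gives

$$n\Delta=(1+o_P(1))\,S\,\frac{\ln(S/K)}{\ln(n/K)}=(1+o_P(1))\frac S{a-1}=(b+o_P(1))\,n^{2/a}.$$

If $a<4$, Lemma A.4(b) gives both limits in (b). Every fixed posterior quantile then equals $\kappa_0+(b+o_P(1))n^{2/a-1}$, so the coverage tends to zero.

If $a=4$, then $\mathbb E(X\ln X)^2<\infty$, and $\sigma>0$ because $\ell$ is unbounded. Lemma A.4(a) gives the shifted normal limit, and hence $q_\alpha=\hat\kappa+(b+\sigma z_\alpha+o_P(1))/\sqrt n$. The coverage formula follows from the limit law of $\hat\kappa$. ∎
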